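\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eu}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\gs}{gs}

\title{A short proof of the Hessenberg model for the eigenvalues\\
of Haar-distributed orthogonal and unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof that the factored Hessenberg matrix sampled by Fasi and
Robol has the joint eigenvalue distribution of a Haar-distributed unitary
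matrix, a result that in other coordinates is due to Killip and Nenciu. We use
only two properties of this unitary Hessenberg matrix: its subdiagonal is
positive, and its first row is uniformly distributed on the unit sphere. The
theorem then follows from the Gram--Schmidt process, the invariance of the Haar
measure, and the fact that $AB$ and $BA$ have the same eigenvalues. No
Haar-distributed matrix has to be factored or reduced to Hessenberg form. The
same proof covers the orthogonal group, and the case of a prescribed determinant
follows as a corollary.

\medskip\noindent
\textbf{AMS subject classifications.} 15B10, 15B52, 60B20, 65F15.
\end{abstract}

\section{Introduction}

The orthogonal group $O(n)$ and the unitary group $U(n)$ supply two of the basic
ensembles of random matrix theory. Like every compact group, each carries exactly
one probability measure that is invariant under left multiplication. This is the
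Haar measure, and it is invariant under right multiplication too.

Drawing a dense matrix from this measure and passing it to a standard
eigensolver takes a number of operations cubic in $n$. Fasi and Robol~\cite{FR}
sample the eigenvalues at quadratic cost by drawing instead a Hessenberg matrix
$H$, given as a product of $n-1$ essentially $2\times2$ reflectors and a diagonal
matrix. Their main theorem~\cite[Theorem~4.1]{FR} says that the eigenvalues of
$H$ have the correct joint distribution. Our purpose is to prove this theorem
more simply.

The proof in~\cite{FR} starts from the factorization of a Haar-distributed matrix
into Householder reflectors~\cite{St,DS} and brings the product to Hessenberg
form by induction. An equivalent result, stated in terms of Verblunsky
coefficients, had been obtained by Killip and Nenciu~\cite[Proposition~3.3]{KN};
for real matrices see~\cite[Proposition~3.5]{KN} and~\cite[Proposition~4.4]{KK}.
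They run the Householder reduction on a Haar-distributed matrix, follow the
conditional distribution of the columns not yet reduced, and compare each new
column with a formula for the entries of a unitary Hessenberg matrix.
Simon~\cite[Section~11]{Si} reworked their argument using the factorization of
Ammar, Gragg, and Reichel~\cite{AGR} and a decomposition of the Haar measure over
$U(n)$ into measures over a sphere and over $U(n-1)$. An inductive proof is also
given by Breuer, Simon, and Zeitouni~\cite[Appendix]{BSZ}.

The common plan is to remove one parameter at a time from a Haar-distributed
matrix by a similarity that depends on the matrix itself. One must then show that
what remains is again Haar distributed and is independent of what has been
removed. Our proof has no such step. We leave $H$ intact and observe that its
rows are the result of orthonormalizing one uniform random vector followed by the
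standard basis. The joint distribution of the first $j$ rows is therefore
unchanged by any unitary transformation that fixes the first $j-1$ basis vectors,
and this symmetry gives the theorem through the single
line~\eqref{eq:chain}.

The ingredients are classical. The triangular matrix in Section~\ref{sec:qr} is
the device behind the implicit Q theorem~\cite[Section~7.4]{GVL}, and it is known
that a normalized unitary Hessenberg matrix can be rebuilt from one extreme row or
column; see, for instance,~\cite[Section~3]{MNO}. The subgroups in
Section~\ref{sec:haar} are those of the subgroup algorithm of Diaconis and
Shahshahani~\cite{DS}, whose basic step is the case $j=1$
of~\eqref{eq:key}. The computation of the first row in Section~\ref{sec:model}
amounts to spherical coordinates, as in Hurwitz's parametrization; Diaconis and
Forrester~\cite{DF} discuss this parametrization and its use for representing
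eigenvalues. What we believe to be new is the argument of Section~\ref{sec:haar},
which derives the eigenvalue distribution directly from the first row.

We close this section with our notation. The field $\F$ is either $\R$ or $\C$,
and $K_0$ stands for $O(n)$ or $U(n)$ accordingly. We write $A^*$ for the
conjugate transpose of $A$, $e_i$ for the $i$th column of the identity matrix,
and $X\sim Y$ if $X$ and $Y$ have the same distribution. A standard Gaussian
vector has independent entries with distribution $\mathcal N_\F(0,1)$, where for
$\F=\C$ the real and imaginary parts are independent and have variance $1/2$. The
distribution of the squared norm of such a vector in $\F^k$ is $\chi^2_\F(k)$. A
random row or column vector is \emph{uniform} if it is uniformly distributed on
the unit sphere. We rely on two textbook facts.
\begin{itemize}
\item If $Y$ is Haar distributed over a compact group and $B$ is an element of
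  that group, fixed or independent of $Y$, then $BY\sim YB\sim Y$.
\item If $g$ is a standard Gaussian vector, then $g/\|g\|_2$ is uniform and
  independent of $\|g\|_2$.
\end{itemize}

\section{Hessenberg matrices and QR factorization}
\label{sec:qr}

For linearly independent $x_1,\dots,x_j\in\F^n$, let $\gs(x_1,\dots,x_j)$ be the
$n\times j$ matrix produced by the Gram--Schmidt process. It is the only matrix
$W$ with orthonormal columns such that $[x_1\ \cdots\ x_j]=WR$ for an upper
triangular $R$ with positive diagonal. By uniqueness,
\begin{equation}\label{eq:gs}
  B\,\gs(x_1,\dots,x_j)=\gs(Bx_1,\dots,Bx_j),\qquad B\in K_0.
\end{equation}
Recall that $H$ is upper Hessenberg if its entries below the subdiagonal vanish.

\begin{lemma}\label{lem:gs}
  Let $H\in K_0$ be upper Hessenberg with positive subdiagonal, and let
  $u=H^*e_1$. Then, for $j=1,\dots,n$, the first $j$ columns of $H^*$ form the
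  matrix $\gs(u,e_1,\dots,e_{j-1})$.
\end{lemma}

\begin{proof}
  The matrix $R=[e_1\ \ He_1\ \cdots\ He_{n-1}]$ is upper triangular with
  positive diagonal entries $1,h_{21},\dots,h_{n,n-1}$, and
  $[u\ \ e_1\ \cdots\ e_{n-1}]=H^*R$.
\end{proof}

\section{The Haar measure and the first row}
\label{sec:haar}

Let $K_j$ be the subgroup of the matrices in $K_0$ that fix each of
$e_1,\dots,e_j$, so that
\[
  K_0\supset K_1\supset\dots\supset K_n=\{I_n\}.
\]
We compare random matrices by means of continuous functions $f\colon K_0\to\R$
such that
\begin{equation}\label{eq:cyclic}
  f(AB)=f(BA),\qquad A\in K_0,\quad B\in K_1.
\end{equation}
Every continuous symmetric function of the eigenvalues is of this kind, and the
expectations of these functions determine the joint eigenvalue distribution.

\begin{theorem}\label{thm:row}
  Let $H\in K_0$ be a random upper Hessenberg matrix whose subdiagonal is almost
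  surely positive and whose first row is uniform, and let $Q$ be Haar distributed
  over $K_0$. Then $\E f(H)=\E f(Q)$ for every continuous $f$
  satisfying~\eqref{eq:cyclic}. In particular, $H$ and $Q$ have the same joint
  eigenvalue distribution.
\end{theorem}

\begin{proof}
  Let $Y_j$ be Haar distributed over $K_j$, with $H,Y_0,\dots,Y_n$ independent.
  We claim that
  \begin{equation}\label{eq:key}
    Y_jH\sim Y_jHY_{j-1},\qquad j=1,\dots,n.
  \end{equation}
  For a fixed $A\in K_0$, the distribution of $Y_jA$ depends only on the first
  $j$ rows of $A$. Indeed, if $A'\in K_0$ shares these rows, then $A'A^*\in K_j$
  and $Y_jA'=(Y_jA'A^*)A\sim Y_jA$. (The dependence on the rows is weakly
  continuous, hence measurable, because $K_0$ is compact.)

  Now fix $B\in K_{j-1}$. The matrix $B^*$ fixes $e_1,\dots,e_{j-1}$ and
  preserves the distribution of the uniform vector $u=H^*e_1$, so~\eqref{eq:gs}
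  gives
  \[
    B^*\gs(u,e_1,\dots,e_{j-1})=\gs(B^*u,e_1,\dots,e_{j-1})
    \sim\gs(u,e_1,\dots,e_{j-1}).
  \]
  By Lemma~\ref{lem:gs}, this says that the first $j$ rows of $HB$ have the same
  joint distribution as those of $H$. Hence $Y_jHB\sim Y_jH$, and averaging over
  $B$ proves~\eqref{eq:key}.

  For $j\ge2$ we apply in turn~\eqref{eq:key}, \eqref{eq:cyclic}, and
  $Y_{j-1}Y_j\sim Y_{j-1}$, and obtain
  \begin{equation}\label{eq:chain}
    \E f(Y_jH)=\E f(Y_jHY_{j-1})=\E f(Y_{j-1}Y_jH)=\E f(Y_{j-1}H).
  \end{equation}
  Since $Y_n=I_n$, it follows that $\E f(H)=\E f(Y_1H)$. Lastly, \eqref{eq:key}
  with $j=1$ gives $Y_1H\sim(Y_1H)Y_0\sim Q$.
\end{proof}

\begin{remark}\label{rem:form}
  The theorem identifies the Hessenberg form as well as the spectrum. For any
  continuous $\varphi\colon K_0\to\R$, the function
  $f(A)=\E\,\varphi(Y_1AY_1^*)$ is continuous and invariant under conjugation by
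  $K_1$, which is condition~\eqref{eq:cyclic}. Thus
  $\E\,\varphi(Y_1HY_1^*)=\E f(H)=\E f(Q)=\E\,\varphi(Q)$. In other words,
  $Y_1HY_1^*$ is Haar distributed, and a similarity that fixes $e_1$ reduces it
  to $H$. This is the stronger statement that appears inside the proof
  of~\cite[Theorem~4.1]{FR}.
\end{remark}

\section{The factored Hessenberg model}
\label{sec:model}

We can now prove the theorem of Fasi and Robol, which is the case $\F=\C$ of the
following statement.

\begin{theorem}\label{thm:main}
  Let $\alpha_1,\dots,\alpha_{n-1},\beta_1,\dots,\beta_{n-1},\theta_n$ be
  independent. Assume that $\alpha_j$ has distribution $\mathcal N_\F(0,1)$, that
  $\beta_j\ge0$ and $\beta_j^2$ has distribution $\chi_\F^2(n-j)$, and that
  $\theta_n$ is uniformly distributed over $(-\pi,\pi]$ if $\F=\C$ and over
  $\{0,\pi\}$ if $\F=\R$. For $j<n$ set
  \[
    \theta_j=\Arg\alpha_j,\qquad
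    \rho_j=\sqrt{|\alpha_j|^2+\beta_j^2},\qquad
    v_j=(\alpha_j+\eu^{\iu\theta_j}\rho_j)\,e_j+\beta_je_{j+1},
  \]
  and define
  \begin{equation}\label{eq:H}
    H=P_1\cdots P_{n-1}D,\qquad
    P_j=I_n-\frac{2v_jv_j^*}{\|v_j\|_2^2},\qquad
    D=-\diag(\eu^{\iu\theta_1},\dots,\eu^{\iu\theta_n}).
  \end{equation}
  Then $H$ has the joint eigenvalue distribution of a Haar-distributed matrix in
  $U(n)$ if $\F=\C$, and in $O(n)$ if $\F=\R$.
\end{theorem}

\begin{proof}
  Clearly $H\in K_0$, and we check the other hypotheses of Theorem~\ref{thm:row}
  by induction on $n$. They hold for $n=1$, when $H=-\eu^{\iu\theta_1}$.

  Let $n>1$, and drop the subscript from $\alpha_1,\beta_1,\rho_1,\theta_1$. Let
  $H'$ be the matrix~\eqref{eq:H} of order $n-1$ built from the variables with
  index at least $2$. Call its first row $r$ and the block of its remaining rows
  $T$. We have $\|v_1\|_2^2=2\rho(\rho+|\alpha|)$, from which
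  \[
    P_1\diag(-\eu^{\iu\theta},1,\dots,1)=
    \begin{bmatrix}G&\\&I_{n-2}\end{bmatrix},\qquad
    G=\frac1\rho
    \begin{bmatrix}\alpha&-\eu^{\iu\theta}\beta\\ \beta&|\alpha|\end{bmatrix}.
  \]
  The diagonal factor on the left commutes with $P_2,\dots,P_{n-1}$, so
  \[
    H=\begin{bmatrix}G&\\&I_{n-2}\end{bmatrix}
      \begin{bmatrix}1&\\&H'\end{bmatrix}
     =\begin{bmatrix}
        \alpha/\rho&-\eu^{\iu\theta}\beta r/\rho\\
        \beta/\rho&|\alpha|\,r/\rho\\
        0&T
      \end{bmatrix}.
  \]
  Thus $H$, like $H'$, is upper Hessenberg with almost surely positive
  subdiagonal. The vector $r$ is uniform and independent of $(\alpha,\beta)$,
  hence so is $-\eu^{\iu\theta}r$. As $\beta$ is distributed like the norm of a
  standard Gaussian vector in $\F^{n-1}$, the vector
  $g=[\alpha,\ -\eu^{\iu\theta}\beta r]$ is standard Gaussian in $\F^n$. The
  first row of $H$ is $g/\|g\|_2$, which is uniform.
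\end{proof}

The convention $\beta_j\ge0$ is no restriction, since changing the sign of
$\beta_j$ only conjugates $H$ by $\diag(I_j,-I_{n-j})$.

\subsection{Prescribing the determinant}

The variants for the special groups considered in~\cite{FR} follow from
Theorem~\ref{thm:main}; for $SU(n)$ see also~\cite[Theorem~11.5]{Si}. Let
$S=\{\xi\in\F:|\xi|=1\}$. For $A\in K_0$ and $\xi\in S$, let $A_\xi$ be the
matrix of determinant $\xi$ obtained by rescaling the last column of $A$. Because
$\det P_j=-1$, the matrix $H_\xi$ is given by~\eqref{eq:H} with the last diagonal
entry of $D$ replaced by $\xi\,\eu^{-\iu(\theta_1+\dots+\theta_{n-1})}$.

If $Q$ is Haar distributed over $K_0$, then $BQ_\xi=(BQ)_\xi\sim Q_\xi$ for all
$B\in K_0$ of determinant~$1$. So $Q_1$ is Haar distributed over $SU(n)$ or
$SO(n)$, and its translate $Q_\xi$ follows the Haar measure conditioned on the
determinant being $\xi$.

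\begin{corollary}
  Let $H$ be as in Theorem~\ref{thm:main} and let $Q$ be Haar distributed over
  $K_0$. For every $\xi\in S$, the matrices $H_\xi$ and $Q_\xi$ have the same
  joint eigenvalue distribution.
\end{corollary}

\begin{proof}
  Let $A$ be either $H$ or $Q$, and let $\omega$ be uniformly distributed over
  $S$ and independent of $A$. Multiplying the last column of $A$ by $\omega$ does
  not change its distribution, and $\omega\det A$ is again uniformly distributed
  and independent of $A$. Hence $A\sim A_{\omega\det A}\sim A_\omega$. If $f$ is a
  continuous symmetric function of the eigenvalues and $\psi\colon S\to\R$ is
  continuous, then
  \[
    \E\bigl[\psi(\det A)f(A)\bigr]=\int_S\psi(\xi)\,\E f(A_\xi)\,d\xi,
  \]
  where $d\xi$ is the distribution of $\omega$. By Theorem~\ref{thm:main}, the
  left-hand side is the same for $H$ and $Q$. As $\psi$ is arbitrary and
  $\E f(A_\xi)$ is continuous in $\xi$, we conclude that
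  $\E f(H_\xi)=\E f(Q_\xi)$ for all $\xi\in S$.
\end{proof}

\section{Conclusions}

An orthogonal or unitary upper Hessenberg matrix with positive subdiagonal is
determined by its first row, and if this row is uniform then the eigenvalues are
distributed as those of a Haar-distributed matrix. We have derived this fact from
the symmetry of the Gram--Schmidt process, without Stewart's factorization, a
Hessenberg reduction, or orthogonal polynomials. The Gaussian and chi-squared
variables of the model, and their independence, are needed only to check that one
row is uniform.

\end{document}
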